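\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Trading Filter Taps for Period in the Stabilization of\\ Generic Graph Symmetric Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal controller of a graph symmetric system (GSS) on $N$ nodes is a graph filter with $N$ taps. We ask how few taps suffice for stability when the taps have unlimited order, and what changes when they vary periodically. We assume that the graph matrix has distinct eigenvalues. Our controllers are linear, have the same coefficients at every node, apply the graph matrix $F-1$ times per step, and have period $T$. For almost every GSS, arbitrarily fast decay is achievable if $FT^2\ge4N$ and is not achievable if $FT^2\le N/3$. In the two extreme cases we find the threshold up to an additive constant: it is $N/2$ taps for time-invariant controllers, and period $\sqrt{2N}$ for controllers that do not communicate. If the eigenvalues of the dynamics matrices are independent standard Gaussians, then with high probability mere stabilization takes $\Theta(N)$ taps in the first case and period $\Theta(\sqrt N)$ in the second. Under a weak separation of the graph eigenvalues, the law $FT^2\asymp N$ holds in between up to logarithmic factors. We also find the exact generic tradeoff between taps and horizon in System Level Synthesis. We do not bound gains or quadratic costs.
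\end{abstract}

\section{Introduction}

A graph filter with $F$ taps is evaluated by $F-1$ exchanges between neighbors, with every node running the same program. Yang, Gama, Sojoudi and Matni \cite{YGSM} showed that such filters arise in optimal control. If the dynamics and cost matrices share the eigenvectors of a graph matrix, then the optimal closed-loop responses are graph filters whose $N$ taps are transfer functions. To save communication they approximate these responses with $F\ll N$ taps, and they certify stability by a small-gain condition.

How small can $F$ be? The small-gain condition is only sufficient. Counting coefficients does not settle the matter either, because a single transfer function tap already has arbitrarily many. There is also a second resource, since the taps could change with time at no cost in communication.

\emph{Contributions:} We consider linear node-invariant controllers with $F$ taps, period $T$ and any finite memory, on any graph whose matrix has distinct eigenvalues. We show that the quantity to compare with $N$ is $FT^2$. The thresholds are as follows.
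\begin{center}
\begin{tabular}{l|l|l}
 & arbitrarily fast decay, & stabilization, Gaussian GSS,\\
 & almost every GSS & with high probability\\ \hline
time-invariant ($T=1$) & $F=N/2+O(1)$ & $0.079N\le F\le N/2+1$\\
no communication ($F=1$) & $T=\sqrt{2N}+O(1)$ & $T=\Theta(\sqrt N)$\\
general & $N/3\le FT^2\le 4N$ & $cN/\log^3N\le FT^2\le4N$
\end{tabular}
\end{center}
The last entry needs relative eigenvalue gaps of at least $e^{-N}$. All upper bounds are attained by deadbeat controllers, computed by solving linear equations. The lower bounds are the main work, since they must hold for every controller order. We also show that, for almost every GSS, an exact response with $F$ taps and horizon $n$ exists if and only if $(2n-1)F\ge nN$. None of these thresholds involves the diameter of the graph.

\emph{Related work:} For locally coupled, uniformly stabilizable and detectable plants on graphs of subexponential growth, a communication radius independent of $N$ gives near-optimal control \cite{Shin,ZM}. Those results allow node-dependent gains, and they do not cover a generic GSS, which is dense. The paper \cite{YGSM} contains no lower bound on $F$.

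After diagonalization, our problem becomes one of simultaneous stabilization. There, Picard-type theorems are a known source of obstructions \cite{Blondel}, and fewer than $m+p$ generic plants of comparable degrees, with $m$ inputs and $p$ outputs, admit simultaneous pole placement \cite{GB,GW}. Our count $N<2F$ is of the same kind. Each of our plants has only two free parameters, however, so those genericity statements do not apply. A periodic controller can stabilize any finite family of discrete-time plants \cite{KPT}, and treating the plants in turn takes a period linear in $N$. We know of no earlier determination of the order of the least period when the controller order is unrestricted.

Our constructions use the two-level evaluation idea of Paterson and Stockmeyer \cite{PS} and adapt the determinantal representations of Plestenjak \cite{Ples}. Our lower bounds use the method of Bloch and Cartan \cite{Bloch,Cartan}, a Wronskian estimate of Eremenko, Xu and Zhang \cite{EXZ}, and the counting argument of Wendel and Cover \cite{Wendel,Cover}.

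\emph{Notation:} Products of vectors are entrywise. The letter $w$ denotes a complex variable, and $\|f\|_s=\max_{|w|\le s}|f(w)|$. Throughout, $1\le F\le N$ and $r=F-1$.

\section{The Stabilization Problem for Graph Symmetric Systems}

Let $S=V\diag(\lambda_1,\dots,\lambda_N)V^\top$ be a real symmetric matrix supported on a graph, with $V$ orthogonal. Following \cite{YGSM}, a GSS is a system
\[
x(t+1)=Ax(t)+Bu(t),\qquad A=V\diag(a)V^\top,\quad B=V\diag(b)V^\top .
\]
We omit the noise, which does not affect stability. ``Almost every'' refers to Lebesgue measure on $(a,b)\in\R^{2N}$, with $S$ fixed. The following assumption is in force everywhere.

\begin{assumption}
The eigenvalues $\lambda_1,\dots,\lambda_N$ are distinct.
\end{assumption}

\begin{definition}[$(F,T)$-controller]
The controller has finitely many registers, each a vector in $\R^N$, collected in $\xi(t)$. At time $t$ it computes $y_j=Sv_j$ for $j=1,\dots,r$, where $v_j$ is a linear combination of $x(t)$, the registers and $y_1,\dots,y_{j-1}$. The input $u(t)$ and the new registers are linear combinations of $x(t)$, the registers and $y_1,\dots,y_r$. All coefficients are real scalars and are $T$-periodic in $t$.
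\end{definition}

The coefficients may be designed with full knowledge of $(S,A,B)$. In the basis $V$ the closed loop splits into $N$ modes. Over one period, the state $(x,\xi)$ of mode $i$ is multiplied by $M(\lambda_i,a_i,b_i)$, where $M$ is a matrix polynomial in three scalar variables. Put
\[
D(w;\lambda,a,b)=\det\big(I-wM(\lambda,a,b)\big),\qquad d_i(w)=D(w;\lambda_i,a_i,b_i).
\]
The \emph{rate} $\rho$ is the $T$th root of the largest spectral radius of these $N$ matrices. Thus $d_i(0)=1$, and $d_i$ has no zero in $|w|<\rho^{-T}$. The controller is \emph{stabilizing} if $\rho<1$ and \emph{deadbeat} if $\rho=0$.

Let $\rho^\star(F,T)$ be the infimum of the rate over all $(F,T)$-controllers. Replacing $A$ by $\sigma A$, with $\sigma>0$, multiplies $\rho^\star$ by $\sigma$, as one sees by scaling the input and the register updates by $\sigma$. Hence $\rho^\star>0$ means precisely that $(\sigma A,B)$ cannot be stabilized for large $\sigma$.

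Memory can make $D$ an arbitrarily complicated function of $w$. At each fixed $w$, however, $D$ lies in a family whose size does not depend on the memory. Let $Z_w$ be the $T\times T$ matrix with ones on the subdiagonal, $w$ in the upper right corner, and zeros elsewhere. For a complex matrix $K$ with diagonal blocks of sizes $T$ and $rT$, let
\begin{equation}\label{eq:P}
P_{w,K}(\lambda,a,b)=\det\begin{bmatrix}I-aZ_w-bZ_wK_{11}&-bZ_wK_{12}\\-\lambda K_{21}&I-\lambda K_{22}\end{bmatrix}.
\end{equation}
Let $\mathcal D_w$ be the closure of the set of polynomials $\kappa P_{w,K}$ with $\kappa\in\C$. We will use that the Euclidean closure of the image of a complex polynomial map is an irreducible algebraic variety.

\begin{lemma}\label{lem:structure}
(a) For every $(F,T)$-controller, $D(w;\cdot)\in\mathcal D_w$ for all but finitely many $w$.

(b) Each element of $\mathcal D_w$ has degree at most $T$ in $(a,b)$ and at most $rT$ in $\lambda$. Its restriction to $b=0$ is $1-wa^T$ times a polynomial in $\lambda$.

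(c) A dense subset of $\mathcal D_w$ is parameterized by $(2F-1)T^2+1$ complex numbers, through a polynomial map of degree at most $2FT+1$ in these numbers and $w$. If $F=1$, then also $\dim\mathcal D_w\le T(T+1)/2+1$.
\end{lemma}
\begin{proof}
(a) Write the equations of one mode for $x,\xi,u,v,y$ at times $0,\dots,T-1$, and close them by $(x,\xi)(0)=w\,(x,\xi)(T)$. We compute the determinant of this square system in two ways. Eliminating all unknowns except $(x,\xi)(0)$ in chronological order gives $D$. On the other hand, the principal block of the unknowns $(\xi,u,v)$ does not involve $(\lambda,a,b)$, and its determinant is a polynomial $\kappa(w)$ with $\kappa(0)=1$. Where $\kappa(w)\ne0$, eliminating this block gives $(u,v)=K(x,y)$. The remaining equations are $x=Z_w(ax+bu)$ and $y=\lambda v$. Thus $D=\kappa(w)P_{w,K}$.

(b) These properties are read off from \eqref{eq:P} and are preserved under limits.

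(c) A change of basis in the second block does not alter \eqref{eq:P}. For a dense set of $K$ we may therefore make $K_{22}$ diagonal, and then rescale so that the first row of $K_{12}$ consists of ones. This leaves $T^2+2rT^2$ free entries, together with $\kappa$. The entries of the matrix in \eqref{eq:P} have degree at most two in $(w,K)$. For $F=1$, part (b) places $\mathcal D_w$ in the span of $1-wa^T$ and the multiples of $b$ of degree at most $T$.
\end{proof}

\section{Time-Invariant Taps via System Level Synthesis}

\subsection{Background: Responses with $F$ Taps}

With $w=z^{-1}$, the responses of \cite{YGSM} are $\Phi_x=w\,p(w,S)$ and $\Phi_u=w\,q(w,S)$. Here $p=\sum_tp_t(\lambda)w^t$ and $q=\sum_tq_t(\lambda)w^t$ have degree less than $F$ in $\lambda$, and are stable and rational in $z$. The matrix $I+\Delta=(zI-A)\Phi_x-B\Phi_u$ has eigenvalues
\begin{equation}\label{eq:d}
d_i(w)=(1-a_iw)\,p(w,\lambda_i)-b_iw\,q(w,\lambda_i).
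\end{equation}
The response is \emph{exact} if $\Delta=0$, and has \emph{horizon} $n$ if $p_t=q_t=0$ for $t\ge n$. We call it \emph{certified} if $\|\Delta\|_{\mathcal H_\infty}<1$. This is the constraint in both robust programs of \cite{YGSM}.

By Lemma~\ref{lem:structure}(a,b), the functions $d_i$ of every $(F,1)$-controller have the form \eqref{eq:d}, with $p,q$ polynomials and $p_0=1$. Conversely, an exact response of finite horizon has $p_0=1$, and its standard realization \cite{SLS} is
\[
e(t)=x(t)-\sum_{j\ge1}p_j(S)e(t-j),\qquad u(t)=\sum_{j\ge0}q_j(S)e(t-j).
\]
This is an $(F,1)$-controller, since it suffices to shift $e(t)$ a total of $r$ times and store the results. It is deadbeat, because $d_i\equiv1$ forces $e(t)=0$ once the initial register contents are gone.

\subsection{Taps versus Horizon}

Let $\mathcal V_f\subset\R^N$ consist of the values at $\lambda_1,\dots,\lambda_N$ of polynomials of degree less than $f$. Given $0\le f_0,\dots,f_n\le F$, consider the linear map
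\[
\mathcal L(p,q)=(ap_t+bq_t-p_{t+1})_{t=0}^{n-1}\in\R^{nN},\qquad p_t\in\mathcal V_{f_t},\quad q_t\in\mathcal V_F .
\]

\begin{lemma}\label{lem:rank}
Let $\alpha_t,\varepsilon_t$, for $0\le t<n$, be nonnegative integers with $\alpha_t+\varepsilon_t\le N-F$. Put $\alpha_n=\varepsilon_{-1}=0$, and suppose that $\alpha_t+\varepsilon_{t-1}\le f_t$ for $0\le t\le n$. Then $\operatorname{rank}\mathcal L\ge nF+\sum_{t<n}(\alpha_t+\varepsilon_t)$ for almost every GSS.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

In particular, $\mathcal L$ is onto if the first family of inequalities is tight, and injective if the second is.

\begin{theorem}\label{thm:horizon}
For almost every GSS, an exact response with $F$ taps and horizon $n$ exists if and only if $(2n-1)F\ge nN$. In particular, a deadbeat $(F,1)$-controller exists if $2F>N$.
\end{theorem}
\begin{proof}
Exactness means that $p_0=1$, $p_n=0$ and $p_{t+1}=ap_t+bq_t$. With $m=N-F$, the stated inequality reads $(n-1)(F-m)\ge m$. Take $f_1=\dots=f_{n-1}=F$ and $f_n=0$.

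If the inequality holds, take $f_0=0$, $\alpha_t=\min\{m,t(F-m)\}$ and $\varepsilon_t=m-\alpha_t$. Then $\mathcal L$ is onto, and a preimage of $(-a,0,\dots,0)$ gives the response.

If it fails, take $f_0=1$. When $F\le m$, use $\alpha=(1,F,\dots,F)$ and $\varepsilon=0$. When $F>m$, use $\alpha_t=1+t(F-m)\le m$, with $\varepsilon_t=m-\alpha_t$ for $t<n-1$ and $\varepsilon_{n-1}=0$. In both cases $\mathcal L$ is injective, so no solution has $p_0=1$.

For the last claim, take $n=F$.
\end{proof}

\begin{remark}
The experiments of \cite{YGSM} have $N=n=10$, and their first figure marks the mean graph diameter, $5.92$. By Theorem~\ref{thm:horizon}, exact responses exist almost surely if and only if $F\ge6$. This is so on a path and on a complete graph alike.
\end{remark}

\subsection{Fewer than $N/2$ Taps}

Stability only asks that each $d_i$ be free of zeros, which is much weaker than $d_i\equiv1$. The next lemma connects the two conditions when the zero-free discs are large.

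\begin{lemma}\label{lem:landau}
Let $R_\nu\to\infty$. For $j=1,\dots,\ell$, let $f_j^\nu$ be holomorphic and zero-free in $|w|<R_\nu$, with $f_j^\nu(0)=1$. Let $c_j^\nu$ be polynomials of bounded degree that converge to $c_j$. If $\sum_jc_j^\nu f_j^\nu\equiv0$ for every $\nu$, then $\sum_jc_j\equiv0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:landau}.
\end{proof}

\begin{theorem}\label{thm:half}
Let $2F<N$. For almost every GSS there is an $R<\infty$ with the following property: for all real polynomials $p,q$ of degree less than $F$ in $\lambda$, and of any degree in $w$, one of the functions \eqref{eq:d} has a zero in $|w|<R$. Hence $\rho^\star(F,1)\ge1/R$, and for $\sigma>R$ the system $(\sigma A,B)$ has no certified response with $F$ taps.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:rank} with $n=F$, all $f_t=F$, $\alpha_t=F-t$ and $\varepsilon_t=t+1$. It shows that $\mathcal L$ is injective for almost every GSS, and we fix such a system. Define
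\[
X(w)(p,q)=(1-wa)p-bq,\qquad (p,q)\in\mathcal V_F\times\mathcal V_F .
\]
Restricting $\mathcal L$ to the unknowns $p_n,q_{n-1}$ shows that $X(0)$ is injective.

Suppose that no $R$ works. Then there are vectors $d^\nu$ of the form \eqref{eq:d} whose entries are zero-free in $|w|<\nu$. After scaling and passing to a subsequence, $d^\nu(0)\to\eta$ with $0\ne\eta\in\mathcal V_F$. Every polynomial row vector $c$ with $cX\equiv0$ satisfies
\[
\sum_i\big(c_i(w)\,d_i^\nu(0)\big)\frac{d_i^\nu(w)}{d_i^\nu(0)}\equiv0,
\]
so Lemma~\ref{lem:landau} gives $c(w)\eta\equiv0$. Therefore $\eta=X(w)y(w)$ for a rational vector $y$. As $X(0)$ is injective, $y$ is holomorphic at $0$ and $y(0)=(\eta,0)$. Write $y=(\sum p_tw^t,\,w\sum q_tw^t)$. Comparing coefficients gives $p_0=\eta$ and $p_{t+1}=ap_t+bq_t$ for all $t$, which contradicts the injectivity of $\mathcal L$.

Finally, take a certified response for $(\sigma A,B)$ and clear its stable denominators. The resulting $d_i$ are zero-free in $|w|\le1$. The functions $d_i(w/\sigma)$ have the form \eqref{eq:d} for $(A,B)$, so $\sigma<R$.
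\end{proof}

\section{Periodic Taps}

In a GSS the plant is itself a graph filter, and it acts once per step without any communication. A periodic controller can use these actions to compute. We show that $T$ steps are worth on the order of $T^2$ interpolation conditions per tap, and no more.

\subsection{Deadbeat Controllers}

\begin{theorem}\label{thm:deadbeat}
Almost every GSS has a deadbeat $(F,T)$-controller if
\[
N\le T+(F-1)\frac{T(T+1)}2\qquad\text{or}\qquad N\le\frac{T(T-1)}2 .
\]
In particular, it has one if $FT^2\ge4N$.
\end{theorem}
\begin{proof}
We may assume that all $b_i\ne0$. Both controllers ignore their registers at the start of a period and clear them at its end. It therefore suffices to make $x(T)=0$ for every $x(0)$.

For the first bound, spend all shifts on $x(0)$. At time $t$ we can then apply $u(t)=q_t(S)x(0)$ for any $q_t$ of degree at most $r(t+1)$. Over the period, mode $i$ is multiplied by
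\[
a_i^T+b_i\sum_{t=0}^{T-1}a_i^{T-1-t}q_t(\lambda_i).
\]
Choose integers $0\le N_t\le r(t+1)+1$ with sum $N$. Expand the determinant of the $N\times N$ matrix $(a_i^{T-1-t}\lambda_i^j)$, where $j<N_t$, along its column blocks. Different partitions of the rows give different monomials in $a$, and each coefficient is, up to sign, a product of nonzero Vandermonde determinants. So for almost every $a$ all $N$ multipliers can be made zero.

For the second bound we use no shifts, and adapt the construction in \cite[\S4]{Ples}. Let $u(t)=\sum_{s\le t}k_{ts}x(s)$ with $k_{tt}=t$, and put $c_t=a+tb$. The multiplier $H(a,b)$ is a sum of products, one for each partition of $\{0,\dots,T-1\}$ into intervals. A singleton $\{t\}$ contributes the factor $c_t$, and a longer interval $[s,t]$ contributes $bk_{ts}$. For $1\le j<T$, the homogeneous part of $H$ of degree $T-j$ is thus
\[
b\sum_{s=0}^{T-1-j}k_{s+j,s}\,\pi_s+bH_j,\qquad \pi_s=\prod_{t\notin[s,s+j]}c_t,
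\]
where $H_j$ involves only gains with $t-s<j$. At $(a,b)=(-s,1)$ we have $\pi_s\ne0$ and $\pi_{s'}=0$ for $s'>s$. Hence the $\pi_s$ form a basis of the forms of degree $T-j-1$. Choosing the gains for $j=1,2,\dots$ in turn, we obtain
\[
H=c_0c_1\cdots c_{T-1}+b\,G(a,b)
\]
with $G$ an arbitrary real polynomial of degree at most $T-2$. These polynomials form a space of dimension $T(T-1)/2\ge N$, so they interpolate any data at almost every choice of $N$ points.

The last claim follows from the first bound if $F\ge2$, and from the second if $F=1$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:floor}
Almost every GSS has $\rho^\star(F,T)>0$ if
\[
N>(2F-1)T^2+(F-1)T+1,\qquad\text{or if}\qquad F=1\ \text{ and }\ N>\frac{T(T+1)}2+1 .
\]
In particular, this holds if $FT^2\le N/3$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:structure}(c), either hypothesis gives $N\ge\dim\mathcal D_1+1+rT$. Write $\zeta_i=(\lambda_i,a_i,b_i)$.

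\emph{Step 1: a dimension count.} Let $Y$ be an irreducible projective variety of dimension $e$ whose points are polynomials of degree at most $rT$ in $\lambda$. We claim that, for any $e+1+rT$ or more indices and almost every choice of their $(a_i,b_i)$, no element of $Y$ vanishes at all the corresponding $\zeta_i$. Pick $G\in Y$. At most $rT$ indices have $G(\lambda_i,\cdot,\cdot)\equiv0$, so we may choose another index $i$. For almost every $(a_i,b_i)$ we have $G(\zeta_i)\ne0$. The elements of $Y$ that vanish at $\zeta_i$ then form finitely many varieties of smaller dimension, and none if $e=0$. Induction and Fubini's theorem prove the claim.

Apply the claim to the projectivized closure of the cone $\mathcal D_1+\C$, whose dimension is at most $\dim\mathcal D_1$. By Lemma~\ref{lem:structure}(b), the only constant in $\mathcal D_1$ is zero. So for almost every GSS,
\begin{equation}\label{eq:generic}
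G\in\mathcal D_1\ \text{ and }\ G(\zeta_1)=\dots=G(\zeta_N)\quad\Longrightarrow\quad G=0 .
\end{equation}

\emph{Step 2: a relation satisfied by all controllers.} Let $\mathcal X\subset\C^{1+N}$ be the closure of the image of
\[
(w,\kappa,K)\mapsto\big(w,\kappa P_{w,K}(\zeta_1),\dots,\kappa P_{w,K}(\zeta_N)\big).
\]
This variety contains $(w,d(w))$ for every controller and every $w$. We show that it does not contain $(1,\dots,1)$.

Otherwise there are $w_\nu\to1$ and $G_\nu\in\mathcal D_{w_\nu}$ with $G_\nu(\zeta_i)\to1$ for all $i$. The coefficient norms $\|G_\nu\|$ are bounded away from zero. Hence a subsequence of $G_\nu/\|G_\nu\|$ converges to some $G\ne0$ that takes the same value at all $\zeta_i$. Choose $\omega_\nu\to1$ with $\omega_\nu^T=w_\nu$. Since $Z_{w_\nu}$ is similar to $\omega_\nu Z_1$, we have $G_\nu(\lambda,a/\omega_\nu,b/\omega_\nu)\in\mathcal D_1$. Thus $G\in\mathcal D_1$, contrary to \eqref{eq:generic}.

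It follows that some polynomial $\sum_\alpha c_\alpha(w)d^\alpha$ vanishes on $\mathcal X$ and has $\sum_\alpha c_\alpha(1)\ne0$.

\emph{Step 3.} Suppose that a sequence of controllers has rates tending to zero. Their monomials $d(w)^\alpha$ equal $1$ at the origin and are zero-free on discs that exhaust $\C$. Lemma~\ref{lem:landau} gives $\sum_\alpha c_\alpha\equiv0$, a contradiction.
\end{proof}

By Theorems~\ref{thm:horizon}--\ref{thm:floor}, for almost every GSS the least $F$ with $\rho^\star(F,1)=0$ lies in $[N/2,\,N/2+1]$. The least $T$ with $\rho^\star(1,T)=0$ lies in $[\sqrt{2N}-1,\,\sqrt{2N}+2]$.

\section{Random Graph Symmetric Systems}

\subsection{Setup}

Theorems~\ref{thm:half} and~\ref{thm:floor} do not say how unstable the plant must be for stabilization to fail. We now show that a level of instability independent of $N$ is enough. As in the experiments of \cite{YGSM}, let all $a_i,b_i$ be independent standard Gaussians. The matrix $S$ is fixed. The upper bounds of Theorems~\ref{thm:horizon} and~\ref{thm:deadbeat} hold almost surely, so only lower bounds are needed.

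\subsection{Time-Invariant Controllers}

\begin{theorem}\label{thm:gauss1}
Let $\theta=\Pr(a_1>1)=0.1586\ldots$\,. The probability that the Gaussian GSS has a stabilizing $(F,1)$-controller, or a certified response with $F$ taps, is at most $\Pr(\mathrm{Bin}(N,\theta)\le2F)$. This is exponentially small in $N$ if $F\le0.079N$.
\end{theorem}
\begin{proof}
In either case $d_i(1)>0$ for all $i$. Put $y_i=(1-a_i,-b_i)$. By \eqref{eq:d}, the vectors $y_i\otimes(1,\lambda_i,\dots,\lambda_i^{F-1})$ lie in a common open half-space of $\R^{2F}$ bounded by a hyperplane through the origin.

If $\varphi$ is the density of $y_i$, then the even function $\min\{\varphi(y),\varphi(-y)\}$ has integral $2\theta$. So we may mark each mode independently with probability $2\theta$, in such a way that the marked $y_i$ are symmetrically distributed. Condition on the $m$ marked modes and on their vectors up to sign. The signs are then uniform. For $m\ge1$, a family of $m$ hyperplanes through the origin cuts $\R^{2F}$ into at most $2\sum_{j<2F}\binom{m-1}j$ regions \cite{Wendel,Cover}. The conditional probability is therefore at most
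\[
\Pr\big(\mathrm{Bin}(m-1,\tfrac12)\le2F-1\big)\le\Pr\big(\mathrm{Bin}(m,\tfrac12)\le2F\big).
\]
The last bound is trivial for $m=0$. Averaging it over $m\sim\mathrm{Bin}(N,2\theta)$ gives the result.
\end{proof}

\subsection{Periodic Controllers}

For periodic controllers we need a counterpart of Lemma~\ref{lem:landau} whose constants do not depend on the number of functions. The next lemma combines Zalcman's rescaling \cite{Zalcman} with the idea, familiar from Eremenko and Sodin \cite{ES}, of exploiting a maximum that is attained by most members of a family.

\begin{lemma}\label{lem:majority}
Let $\delta=10^{-4}$ and $L>0$. Let finitely many functions $h_i$ be harmonic near the closed unit disc and vanish at $0$. Suppose that, at each point of the disc, all but at most a fraction $\delta$ of the indices satisfy $h_i\ge\max_jh_j-L$. Then $|\nabla(h_i-h_j)(0)|\le44L$ for all $i,j$.
\end{lemma}
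\begin{proof}
See Appendix~\ref{app:majority}.
\end{proof}

\begin{theorem}\label{thm:gauss2}
There are absolute constants $c,C>0$ such that, for $N\ge2$, the Gaussian GSS has the following properties with probability at least $1-Ce^{-cN}$.

(i) Every stabilizing $(1,T)$-controller has $T\ge c\sqrt N$.

(ii) If $|\lambda_i-\lambda_j|\ge e^{-N}\|S\|$ for all $i\ne j$, then every stabilizing $(F,T)$-controller has
\[
F\,(T+\log N)^2\ge cN/\log N .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: preparation.} Let $Q=[-32,32]^2$. The law of $(a_i,b_i)$ is a mixture in which the uniform law on $Q$ has some weight $c_0>0$. Keep only the modes drawn from this component, and condition on their index set. Outside an event of exponentially small probability, their number $N'$ is at least $c_0N/2$. From now on $i$ ranges over these modes, and $\zeta_i=(\lambda_i,a_i,b_i)$.

The inequality of Brudnyi and Ganzburg \cite{BG} states that $\sup_Q|G|\le(8|Q|/|E|)^T\sup_E|G|$ for real polynomials $G$ of degree at most $T$ and measurable sets $E\subset Q$ of positive area. Taking real parts of unimodular multiples extends it to complex $G$. Hence, for $(a,b)$ uniform on $Q$,
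\begin{equation}\label{eq:remez}
\Pr\big(|G(a,b)|<(\epsilon/8)^T\sup\nolimits_Q|G|\big)\le\epsilon .
\end{equation}

Fix $F$ and $T$. Let $\mathcal G$ be the closure of $\bigcup_w\mathcal D_w+\C$. For every controller it contains each $D(w;\cdot)$. It also contains $\partial_wD(0;\cdot)$ plus any constant, since $\partial_wD(0;\cdot)=\lim_{w\to0}(D(w;\cdot)-1)/w$.

Let $v$ be the VC dimension of the class of sets $\{|G|<\tau\}\subset\R^3$, with $G\in\mathcal G$ and $\tau>0$. A class defined by the sign of one polynomial of degree $d$ in $k$ real parameters has VC dimension at most $2k\log_2(8ed)$ \cite{GJ}. Passing to the closure adds no traces on finite sets, since $\tau$ can be lowered slightly to avoid equalities. Lemma~\ref{lem:structure}(c) therefore gives $v=O(FT^2\log(2FT))$. If $F=1$, the functions $|G|^2-\tau^2$ lie in a vector space of dimension $O(T^2)$, so $v=O(T^2)$.

For $N'$ independent points, the expected largest deviation between the empirical frequency of a set in the class and its mean is $O(\sqrt{v/N'})$. This follows from symmetrization and Dudley's bound \cite[\S8.3]{Versh}, neither of which requires identical distributions. By the bounded differences inequality there is an absolute $c_1>0$ such that, if $v\le c_1N'$, then with probability at least $1-e^{-c_1N'}$,
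\begin{equation}\label{eq:vc}
\Big|\frac1{N'}\sum_i\big(\mathbf 1_E(\zeta_i)-\Pr(\zeta_i\in E)\big)\Big|\le\frac\delta3\qquad\text{for all sets $E$ in the class.}
\end{equation}

Put $H=(rT+1)(2e^N)^{rT}$ and $L=T\log(24/\delta)+\log H$. We show that \eqref{eq:vc} excludes a stabilizing $(F,T)$-controller whenever
\begin{equation}\label{eq:cond}
rT\le\delta N'/3\qquad\text{and}\qquad 2^T>88L .
\end{equation}
Suppose that such a controller exists.

\emph{Step 2: most $|d_i(w)|$ are comparable to the largest.} Fix $|w|\le1$. Let $\mu_i=\sup_Q|D(w;\lambda_i,\cdot,\cdot)|$ and $\mu=\max_i\mu_i>0$. At most $rT$ modes have $\mu_i<\mu/H$. Otherwise Lagrange interpolation in $\lambda$ from $rT+1$ of them would give $\mu<\mu$. This is the only use of the separation hypothesis, and it is not needed when $r=0$.

Let $E=\{|D(w;\cdot)|<e^{-L}\mu\}$. By \eqref{eq:remez}, the law of each remaining $\zeta_i$ gives $E$ mass at most $\delta/3$. By \eqref{eq:vc} and \eqref{eq:cond}, at most $\delta N'$ of the points $\zeta_i$ lie in $E$. Since $|d_i(w)|\le\mu$ for all $i$, Lemma~\ref{lem:majority} applies to $h_i=\log|d_i|$. It gives $|d_i'(0)-d_j'(0)|\le44L$ for all $i,j$.

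\emph{Step 3: the derivatives cannot be this close.} Fix $j$ and let $G=\partial_wD(0;\cdot)-d_j'(0)\in\mathcal G$. By Lemma~\ref{lem:structure}, $D(w;\lambda,a,0)=(1-wa^T)D(w;\lambda,0,0)$. So $G(\lambda,a,0)$ equals $-a^T$ plus a function of $\lambda$, and $\sup_Q|G(\lambda_i,\cdot,\cdot)|\ge32^T/2$. By \eqref{eq:remez}, the law of each $\zeta_i$ gives mass at most $1/2$ to the set $\{|G|<2^{T-1}\}$. By Step 2 and \eqref{eq:cond}, this set contains every $\zeta_i$. This contradicts \eqref{eq:vc}.

\emph{Step 4: short periods.} If $F=1$ then $L=O(T)$, so $2^T>88L$ for all $T$ beyond an absolute constant $T_0$. In general $L=O(TN^2)$, and $T_0=O(\log N)$ suffices. A controller of period $T$ also has a period $T'\in[T_0,T+T_0]$. If it violates (i) or (ii), with $c$ small and $N$ large, then the pair $(F,T')$ satisfies both $v\le c_1N'$ and \eqref{eq:cond}. A union bound over the at most $N^2$ such pairs completes the proof, with small $N$ absorbed into $C$.
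\end{proof}

The constants in this proof are very poor, and the theorem should be read as a statement about growth rates.

\section{Conclusion}

For a generic GSS with distinct graph eigenvalues, unlimited memory lowers the number of taps needed for arbitrarily fast decay from $N$ to about $N/2$, and no further. A period $T$ divides it by a factor of order $T^2$. For Gaussian systems the same orders govern stabilization itself, exactly at $T=1$ and at $F=1$, and up to logarithms in between when the graph eigenvalues are separated. We have not settled the case $2F=N$ for $T=1$, the sharp constant when $F,T\ge2$, or whether the logarithms in Theorem~\ref{thm:gauss2}(ii) can be removed. Our deadbeat controllers may have very large gains, and the least quadratic cost for given $(F,T)$ remains open.

\appendix

\section{Proof for Lemma~\ref{lem:rank}}\label{app:rank}

Replace $-p_{t+1}$ by $e\,p_{t+1}$, where $e\in\R^N$. Dividing the rows of mode $i$ by $-e_i$ restores the original form. So it suffices to find a minor of the stated size that is a nonzero polynomial in $(a,b,e)$.

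In row block $t$, keep the first $\varepsilon_t+F$ rows and the last $\alpha_t$ rows. In the monomial basis, keep all columns of each $q_t$ and the first $\alpha_t+\varepsilon_{t-1}$ columns of each $p_t$. Expand this minor along the column blocks. Each term assigns row $(t,i)$ to $p_t$, $q_t$ or $p_{t+1}$, which produces a factor $a_i$, $b_i$ or $e_i$ respectively. Up to sign, its coefficient is a product of Vandermonde determinants.

Counting upward from $t=0$, row block $t$ must assign exactly $\alpha_t$ rows to $p_t$, $F$ rows to $q_t$, and $\varepsilon_t$ rows to $p_{t+1}$. Give $a_i,b_i,e_i$ the weights $i,0,-i$. Exactly one assignment has maximal weight: in each block it sends the last $\alpha_t$ rows to $p_t$ and the first $\varepsilon_t$ rows to $p_{t+1}$. Its monomial therefore cannot cancel. Its coefficient is nonzero, because the first $\varepsilon_{t-1}$ modes and the last $\alpha_t$ modes are disjoint. \qed

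\section{Proof for Lemma~\ref{lem:landau}}\label{app:landau}

We suppress the index $\nu$ and pass to subsequences freely. A sequence is \emph{locally bounded} if it is bounded on each fixed disc for large $\nu$. All constants are independent of $\nu$. We use two classical theorems.

\emph{Minimum modulus} \cite[Lecture 11]{Levin}. There is an absolute $K_0$ such that, if $\phi\not\equiv0$ is holomorphic on $|w|\le24$, then $|\phi|\ge\|\phi\|_2(\|\phi\|_2/\|\phi\|_{24})^{K_0}$ on some circle $|w|=s$ with $1\le s\le2$. This is Cartan's estimate on the disc of radius $4$ about a point where $\|\phi\|_2$ is attained.

\emph{Borel's theorem} \cite{Borel}. Zero-free entire functions, no two of which are proportional, are linearly independent over $\C[w]$.

\medskip\noindent\textbf{Claim.} \emph{Let $C_0,\dots,C_\ell$ be locally bounded holomorphic sequences with $C_0=\sum_{j=1}^\ell C_jf_j$. Let the $f_j$ be as in the lemma, and suppose that $\|f_j\|_{s_0}\to\infty$ for some $s_0$ and every $j$. Then a subsequence of $C_0$ tends to zero locally uniformly.}

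\medskip
We argue by induction on $\ell$, the case $\ell=0$ being trivial. Put $g_j=C_jf_j$ and
\[
\tau(s)=\min\Big\{\Big\|\sum_j\gamma_jg_j\Big\|_s:\ \gamma\in\C^\ell,\ \max_j|\gamma_j|=1\Big\}.
\]
Suppose first that $\liminf\tau(s)=0$ for every $s$. After relabeling, there are constants $|\gamma_j|\le1$ with $\gamma_\ell=1$ such that $\epsilon=\sum\gamma_jg_j\to0$ locally uniformly along a subsequence. The induction hypothesis then applies to $C_0-\epsilon=\sum_{j<\ell}(1-\gamma_j)C_jf_j$, and the claim follows.

Otherwise, after rescaling $w$, we have $s_0\le1$ and $\tau(1)\ge\tau_0>0$. We show that this is impossible.

\emph{Step 1: the Wronskian is not too small.} This estimate and its inductive proof are those of \cite[\S2]{EXZ}; we give the version we need. Let $\beta=\max\{2,\max_j\|g_j\|_{25}\}$, and let $W_k$ be the Wronskian of $g_1,\dots,g_k$. We show that
\begin{equation}\label{eq:wronskian}
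\|W_k\|_2\ge c\,\beta^{-K},
\end{equation}
where $c>0$ and $K$ may change from line to line, and $K$ depends only on $\ell$. For $k=1$ this follows from $\tau(1)\ge\tau_0$. Assume it for $k-1$. The derivatives of the $g_j$ of order less than $\ell$ are $O(\beta)$ on $|w|\le24$. By the minimum modulus theorem, $|W_{k-1}|\ge c\beta^{-K}$ on a circle of radius between $1$ and $2$. Near that circle, define functions $\gamma_j(w)$ by
\[
\sum_{j<k}\gamma_jg_j^{(i)}=g_k^{(i)},\qquad 0\le i\le k-2 .
\]
Differentiating shows that $\sum_j\gamma_j'g_j^{(i)}$ is zero for $i<k-2$, and equals $W_k/W_{k-1}$ for $i=k-2$. By Cramer's rule, $|\gamma_j'|=O(\beta^K\|W_k\|_2)$ on the circle. Integrating along the circle from one of its points $w_0$, and using the maximum principle, we obtain
\[
\tau_0\le\Big\|g_k-\sum_{j<k}\gamma_j(w_0)g_j\Big\|_1=O\big(\beta^K\|W_k\|_2\big).
\]
This proves \eqref{eq:wronskian}.

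\emph{Step 2: a growth inequality.} Let $m(s)$ be the largest, over $j$, of the means of $\log^+|f_j|$ on $|w|=s$. It is nondecreasing in $s$. Since $\log|f_j|$ is harmonic and vanishes at $0$, the Schwarz formula gives
\begin{equation}\label{eq:schwarz}
|\log f_j(w)|\le\frac{4|w|\,m(s)}{s-|w|},\qquad |w|<s .
\end{equation}
Let $\Lambda\ge50$. By \eqref{eq:schwarz}, $m(\Lambda)\to\infty$, and $|\log f_j|\le200\,m(\Lambda)/\Lambda$ on $|w|\le25$. Put $\Omega=W_\ell/(f_1\cdots f_\ell)$. Then \eqref{eq:wronskian} gives
\[
\log\|\Omega\|_2\ge-K_1m(\Lambda)/\Lambda-O(1),
\]
where $K_1$ depends only on $\ell$. Fix $\Lambda\ge\max\{50,4K_1\}$.

The function $\Omega$ is a fixed polynomial in the $C_i$, their derivatives, and the derivatives of the $\log f_i$. So is $f_j\Omega$, because $g_j$ may be replaced by $C_0$ in the Wronskian. Let $\Lambda\le s<s'\le2\Lambda$. By \eqref{eq:schwarz} and Cauchy's estimates,
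\[
\|\Omega\|_s,\ \|f_j\Omega\|_s\le e^E,\qquad E=K_2\log\Big(2+\frac{m(s')}{s'-s}\Big).
\]
The function $E-\log|\Omega|$ is thus nonnegative and superharmonic on $|w|\le s$, and it dominates $\log^+|f_j|$. By the Poisson formula, its mean on $|w|=s$ is at most twice its value at any point of $|w|\le2$. Hence $m(s)\le2E+m(\Lambda)/2+O(1)$. Since $m(\Lambda)\le s\mapsto m(s)$ on this range, we may absorb the middle term and get
\[
m(s)\le K_3\log\Big(2+\frac{m(s')}{s'-s}\Big).
\]

\emph{Step 3.} Apply this to consecutive radii $t_k=(2-2^{-k})\Lambda$. It gives
\[
m(t_{k+1})\ge2^{-k-1}\Lambda\big(e^{m(t_k)/K_3}-2\big).
\]
Fix $\nu$ so large that $R_\nu>2\Lambda$ and that $m(\Lambda)$ exceeds a suitable constant depending on $K_3$. By induction, $m(t_k)\ge2^km(\Lambda)$ for all $k$. This contradicts $m(2\Lambda)<\infty$ and proves the claim.

\medskip
We now prove the lemma. By Montel's theorem we may assume that each ratio $f_i/f_j$ either converges locally uniformly or satisfies $\|f_i/f_j\|_{s_0}\to\infty$. By Hurwitz's theorem the limits are zero-free, so convergence is an equivalence relation on the indices. For each class $J$, choose a representative $f_J$ and put $C_J=\sum_{j\in J}c_j^\nu f_j/f_J$. This converges to $\sum_{j\in J}c_je_j$, where the $e_j$ are zero-free entire functions with $e_j(0)=1$.

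The claim, applied to $C_J=-\sum_{I\ne J}C_I\,f_I/f_J$, shows that this limit is zero. Two of the $e_j$ that are proportional must be equal, so Borel's theorem gives $\sum_{j\in J}c_j\equiv0$. Summing over the classes finishes the proof. \qed

\section{Proof for Lemma~\ref{lem:majority}}\label{app:majority}

Put
\[
g_i=L+\max_jh_j-h_i\ge L,\qquad \Gamma=\max_{i,j}\frac{|\nabla(h_i-h_j)|}{g_i+g_j}.
\]
Since $g_i(0)=L$, it suffices to show that $(1-|w|)\Gamma(w)<22$ on the disc. Suppose not, and let $w_0$ maximize this continuous function. Within distance $(1-|w_0|)/2$ of $w_0$ we have $\Gamma\le2\Gamma(w_0)$. Pass to the coordinate $\zeta=\Gamma(w_0)(w-w_0)$, and recompute all gradients in it. Then $\Gamma(0)=1$, and $\Gamma\le2$ on $|\zeta|\le11$.

Almost everywhere, $\nabla g_i=\nabla(h_j-h_i)$ for an index $j$ that attains the maximum, and for this index $g_j=L$. So $|\nabla g_i|\le2(g_i+L)\le4g_i$, which means that $\log g_i$ is $4$-Lipschitz on $|\zeta|\le11$.

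This disc has a $\tfrac14$-net of at most $89^2<1/\delta$ points. By hypothesis, some index $k$ has $g_k\le2L$ at every point of the net. Hence $g_k\le2eL<6L$ on the whole disc. For every $i$, the harmonic function $h_k-h_i+5L$ is therefore positive there, and its value at the center is at most $5g_i(0)$. Harnack's gradient estimate gives $|\nabla(h_k-h_i)(0)|\le\frac{10}{11}g_i(0)$. By the triangle inequality $\Gamma(0)\le\frac{10}{11}$, a contradiction. \qed

\end{document}
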